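\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\Q}{\mathrm Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\post}{\Pi^{\mathrm{ABC}}}
\newcommand{\cls}{\mathcal N_{\bm\alpha}(R,M)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{On the adaptive minimax-rate optimality of approximate Bayesian computation at every simulation budget}
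\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) is known to attain nonparametric minimax rates when its prior, summaries and tolerance are tuned to the smoothness of the target. We show that this tuning is unnecessary, and we determine the simulation cost. With a fixed block series prior and a discrepancy that compares summaries at many resolutions, ABC based on $n$ observations and $N$ prior draws contracts at rate $n^{-s/(2s+1)}+(\log N)^{-s}$, simultaneously for all effective smoothness levels $s>0$. No procedure that reweights $N$ data-independent draws has a better rate. We prove this for orthogonal-series regression with an unknown error law and for compound Poisson decompounding. In decompounding, the result holds for every positive count intensity and over all anisotropic, nonperiodic Nikolskii classes of bounded jump densities, which may vanish. The synthetic samples have the same size as the observed sample, and the only tuning input is an upper bound on the jump density. The earlier ABC theorem required known smoothness $\alpha>d/2$, a periodic density bounded away from zero, an intensity below $\pi/2$, and polynomially larger synthetic samples.
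\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{Approximate Bayesian computation}

Approximate Bayesian computation (ABC) performs inference through a simulator, without evaluating the likelihood. Each parameter $\theta$ drawn from a prior $\Pi$ is used to generate a synthetic dataset $Z$. The draw then receives a weight $W\in[0,1]$ that measures how well summaries of $Z$ match those of the observed data $X$. The resulting ideal ABC posterior is proportional to
\[
  \Pi(\dd\theta)\,\E(W\mid\theta,X).
\]
In practice one either keeps $N$ weighted draws or accepts each draw with probability $W$; see \citet{Wilkinson2013} and \citet{Sisson2018}. Accuracy is therefore limited by two resources, the sample size $n$ and the simulation budget $N$.

\subsection{Nonparametric problems and minimax rates}

\citet{Nguyen2026} proved that ABC can attain minimax rates in two infinite-dimensional models. The first is orthogonal-series regression with $g$-and-$k$ errors, where Theorem~4.2 of that paper gives the rate $n^{-\alpha/(2\alpha+1)}$ over Sobolev ellipsoids. Both $\alpha$ and the error law are known there.

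The second is decompounding, in which a jump density on $[0,1]^d$ is estimated from Poisson random sums. Theorem~5.7 of \citet{Nguyen2026} gives the rate $n^{-\alpha/(2\alpha+d)}$ for densities that are bounded above and away from zero and lie in a periodic Sobolev ball of known order $\alpha>d/2$. The intensity must belong to a known compact subinterval of $(0,\pi/2)$, and the size of each synthetic sample is of order $n^{1+d/(2\alpha+d)}$.

That paper leaves open adaptation to unknown smoothness, larger intensities, and smaller synthetic samples. It also gives a sufficient number of prior draws, but no necessary number. We settle these four questions with a new choice of prior, summaries and kernel.

\subsection{Main contributions}

For $s>0$, write
\begin{equation}
  \epsilon_{n,N}(s)=n^{-s/(2s+1)}+(\log N)^{-s},
  \label{eq:rate}
\end{equation}
where $N=\infty$ refers to the ideal posterior and makes the second term zero.

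First, we prove a nonasymptotic oracle inequality for ABC with a multiresolution discrepancy (Theorem~\ref{thm:oracle}). It covers finite and infinite budgets together. With a block series prior, it yields contraction at rate $\epsilon_{n,N}(s)$ and posterior second moment of order $\epsilon_{n,N}^2(s)$, without knowledge of $s$. A companion lower bound applies to every procedure supported on $N$ data-independent draws (Proposition~\ref{prop:budget}).

Second, in regression we obtain the rate $\epsilon_{n,N}(\alpha)$ for all $\alpha>0$ at once (Theorem~\ref{thm:reg}). The errors need only a known variance bound and bounded fourth moments, and their law may differ from the one used by the simulator. The posterior mean needs no clipping.

Third, our principal result concerns decompounding (Theorems~\ref{thm:dec} and~\ref{thm:dec-lower}). One procedure attains the rate $\epsilon_{n,N}(s)$ for every smoothness vector $(\alpha_1,\ldots,\alpha_d)\in(0,\infty)^d$, where $1/s=\sum_i1/\alpha_i$, uniformly over any compact set of positive intensities. It uses synthetic samples of size $n$, and it assumes neither periodicity nor a positive lower bound on the density. The rate is optimal jointly in $n$ and $N$. In particular, the logarithm of the number of prior draws needed for minimax-rate contraction has exact order $n^{1/(2s+1)}$. The main analytic step is an inverse inequality for histograms of the totals, which holds at every intensity (Proposition~\ref{prop:stability}).

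\subsection{Relation to the ABC literature}

The closest work is \citet{Nguyen2026}. We take from it the two models, the use of the proportion of zero totals to control the intensity, and the strategy of combining local prior mass with an inverse inequality for summary centers. Fixed-dimensional ABC asymptotics are due to \citet{Frazier2018} and \citet{LiFearnhead2018}, and \citet{Legramanti2025} treat full-data discrepancies. \citet{Ridgway2017} proves oracle inequalities for exponential-kernel ABC with a given summary vector, including a nonparametric example and a data-driven bandwidth. We also use an exponential kernel and exponential moments. We are not aware of an earlier ABC theorem giving smoothness-adaptive minimax rates, or the optimal joint rate in $n$ and $N$.

Several ingredients come from adaptive estimation. Independent random scales on geometrically growing blocks were used by \citet{GaoZhou2016} to remove logarithmic factors from likelihood-based contraction rates. Our prior combines their idea with a random truncation level, as in \citet{ShenGhosal2015}. Maximizing a penalized distance over resolutions is familiar from \citet{Baraud2003} and \citet{GoldenshlugerLepski2011}. The budget lower bound is a metric entropy argument, and the link between small-ball probabilities and approximation by $N$ points is known in quantization \citep{Dereich2003}. For a fixed target and proposal, the sample size required by importance sampling is studied by \citet{ChatterjeeDiaconis2018}.

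In decompounding, inversion by convolution series for nonnegative jumps goes back to \citet{BuchmannGrubel2003}. Adaptive minimax point estimators in dimension one are given by \citet{Coca2018}, so our contribution concerns ABC rather than the existence of adaptive estimators. For likelihood-based posteriors, \citet{Gugushvili2015} obtain adaptive Hellinger rates for the law of the totals, and \citet{NicklSohl2019} obtain supremum-norm rates on the circle at known smoothness. Both results have logarithmic factors. Our use of oversampled cell averages is related to generalized sampling \citep{AdcockHansen2012} and to polynomial reconstruction from averages over Chebyshev segments \citep{BruniBrunoErb2023}.

\subsection{Manuscript outline}

The ABC posteriors and the block prior are introduced in Section~\ref{sec:notation}. Section~\ref{sec:meta} contains the abstract upper and lower bounds, which Sections~\ref{sec:reg} and~\ref{sec:dec} apply to the two models. Section~\ref{sec:discussion} describes what remains open. Proofs are in the appendices.

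\section{Technical preliminaries}
\label{sec:notation}

The target $f_0$ belongs to a separable Hilbert space $\mathbb H$ with norm $\norm{\cdot}$. Euclidean, $\ell^2$ and $\mathcal L^2$ norms are all denoted by $\norm{\cdot}_2$, and $x_+=\max\{x,0\}$. Throughout, $n\ge2$ and $N\in\{2,3,\ldots\}\cup\{\infty\}$. Constants $c,C>0$ may change from line to line. They may depend on the class of truths, but not on $n$, $N$ or the particular truth.

Let $\Pi$ be a prior on a measurable space $\Theta$. Each $\theta$ measurably determines a candidate $f_\theta\in\mathbb H$, a simulator law $\Q_\theta^{(n)}$, and a \emph{defect} $b(\theta)\ge0$. In our applications, the defect is the norm of the part of a prior draw that the simulator discards. Let $\Lambda_n$ be a finite set of resolutions, and for $\lambda\in\Lambda_n$ let $S_\lambda$ be a summary with values in $\mathbb R^{K_\lambda}$. For a constant $A>0$, define
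\begin{equation}
\begin{aligned}
  \Delta_n(X,Z)&=\max_{\lambda\in\Lambda_n}
  \left\{n\norm{S_\lambda(X)-S_\lambda(Z)}_2^2-AK_\lambda\right\}_+,\\
  W(\theta,Z;X)&=\exp\{-\Delta_n(X,Z)-nb(\theta)^2\}.
\end{aligned}
\label{eq:weight}
\end{equation}
The factor $e^{-nb(\theta)^2}$ does not involve data and can equally be regarded as part of the prior. Put
\[
  L_n(\theta;X)=\int W(\theta,z;X)\,\Q_\theta^{(n)}(\dd z),
  \qquad
  D_n(X)=\int L_n(\theta;X)\,\Pi(\dd\theta).
\]
Let $(\theta_i,Z_i)$, $i\ge1$, be iid with law $\Pi(\dd\theta)\Q_\theta^{(n)}(\dd z)$ and independent of $X$, and write $W_i=W(\theta_i,Z_i;X)$. The ideal and empirical ABC posteriors are
\begin{equation}
  \post_{n,\infty}(\dd\theta\mid X)=\frac{L_n(\theta;X)\,\Pi(\dd\theta)}{D_n(X)},
  \qquad
  \post_{n,N}(\cdot\mid X)=\frac{\sum_{i=1}^NW_i\delta_{\theta_i}}{\sum_{i=1}^NW_i}.
  \label{eq:posteriors}
\end{equation}
Both are always defined, since $W>0$. The posterior mean is $\widehat f_{n,N}=\int f_\theta\,\post_{n,N}(\dd\theta\mid X)$. The symbols $\Pp$ and $\E$ refer jointly to the data and the simulations.

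The corresponding rejection sampler accepts $\theta_i$ when $\Delta_n(X,Z_i)+nb(\theta_i)^2$ is below an independent standard exponential variable. Given $X$, its acceptance probability is $D_n(X)$, and its accepted draws are iid from $\post_{n,\infty}(\cdot\mid X)$.

For lower bounds we allow a much wider class of methods. For finite $N$, an \emph{$N$-draw procedure} first generates $F_1,\ldots,F_N\in\mathbb H$ from any joint law, independently of the data. It then returns a probability measure $\widehat\Pi$ on $\{F_1,\ldots,F_N\}$. The weights may be arbitrary measurable functions of the data, the candidates and further simulations. This class contains the law of $f_\theta$ under $\post_{n,N}$. It also contains rejection ABC with any prior, summaries and tolerance, if a fallback point is counted as one candidate.

Both applications use the following \emph{block series}. Let $\mathbb V_0\subset\mathbb V_1\subset\cdots$ be subspaces of $\mathbb H$ with $\dim\mathbb V_j=2^j$. Put $\mathbb W_0=\mathbb V_0$, and let $\mathbb W_j$ be the orthogonal complement of $\mathbb V_{j-1}$ in $\mathbb V_j$. Set
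\begin{equation}
  g=\sum_{j=0}^J\varrho_jU_j,
  \qquad
  \Pp(J=j)\propto\exp(-2^{j+1}),\quad j\ge0.
  \label{eq:block}
\end{equation}
Here $\varrho_j$ is standard exponential, $U_j$ is uniform on the unit ball of $\mathbb W_j$, and all variables are independent. The normalizing sum for $J$ lies between $e^{-2}$ and $1$. Hence
\begin{equation}
  \Pp(J=j)\ge\exp(-2^{j+1}),
  \qquad
  \E\exp(2^J)\le1+e<4,
  \qquad
  \E\norm g^4<\infty.
  \label{eq:block-moments}
\end{equation}

\begin{proposition}[Local mass of the block series]
\label{prop:mass}
Let $s>0$ and $B_0\ge1$. There is $C=C(s,B_0)$ with the following property. If $\norm f\le B_0$ and $\dist(f,\mathbb V_k)\le B_02^{-ks}$ for all $k\ge0$, then
\[
  \Pp\left\{J=j,\ \norm{g-f}\le3B_02^{-js}\right\}\ge\exp(-C2^j),\qquad j\ge0.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:meta}.
\end{proof}

\section{Abstract ABC contraction at every simulation budget}
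\label{sec:meta}

Let $\mu_\lambda^0$ and $\mu_\lambda(\theta)$ be the means of $S_\lambda$ under the true law and under $\Q_\theta^{(n)}$. Write $u_\lambda(\theta)=\mu_\lambda(\theta)-\mu_\lambda^0$. The excess noise in the observed and synthetic summaries is
\begin{align*}
  \xi_0(X)&=\max_{\lambda\in\Lambda_n}\left\{n\norm{S_\lambda(X)-\mu_\lambda^0}_2^2-AK_\lambda/6\right\}_+,\\
  \xi_\theta(Z)&=\max_{\lambda\in\Lambda_n}\left\{n\norm{S_\lambda(Z)-\mu_\lambda(\theta)}_2^2-AK_\lambda/6\right\}_+.
\end{align*}
Local prior mass is measured by
\[
  \pi_n(\delta)=\Pi\Bigl\{\theta:\ b(\theta)\le\delta,\ \max_{\lambda\in\Lambda_n}\norm{u_\lambda(\theta)}_2\le\delta\Bigr\}.
\]

\begin{condition}[Summary noise, stability and prior complexity]
\label{cond:meta}
There are numbers $c_1\in(0,1/8]$, $C_1\ge1$, $v_n\ge1$, $\Gamma_n\ge0$ and a measurable function $\kappa:\Theta\to[0,\infty)$ such that:
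\begin{enumerate}[label=(B\arabic*)]
\item $\E\xi_0(X)\le v_n$, and $\int\xi_\theta\,\dd\Q_\theta^{(n)}\le v_n$ for every $\theta$.
\item For every $\theta$ and $\lambda$, with $u=u_\lambda(\theta)$,
\[
  \Q_\theta^{(n)}\left\{u^\top\bigl(S_\lambda(Z)-\mu_\lambda(\theta)\bigr)<-\norm u_2^2/2\right\}\le\exp(-c_1n\norm u_2^2).
\]
\item For every $\theta$ there is $\lambda\in\Lambda_n$ with $K_\lambda\le C_1\{\kappa(\theta)+\Gamma_n\}$ and
\[
  n\norm{f_\theta-f_0}^2\le C_1\left\{n\norm{u_\lambda(\theta)}_2^2+nb(\theta)^2+\kappa(\theta)+\Gamma_n\right\}.
\]
\item $\int e^{\kappa}\,\dd\Pi\le4$.
\end{enumerate}
\end{condition}

Here $\kappa(\theta)$ is the dimension of the candidate and $\Gamma_n$ is the effective dimension of the truth. The resolution in (B3) may depend on both. The procedure does not need to find it, because $\Delta_n$ dominates the penalized distance at each resolution. Exponential concentration is required only of the simulator, and only in one direction at a time.

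\begin{theorem}[Oracle inequality]
\label{thm:oracle}
Assume Condition~\ref{cond:meta} and put $\gamma=c_1/\{C_1(1+2AC_1)\}$. Let $N\le\infty$, and let $\delta>0$ satisfy $\pi_n(\delta)>0$. There are an event $\mathcal E$ with $\Pp(\mathcal E^c)\le e^{-N\pi_n(\delta)/16}$ and a random variable $Y\ge0$ with $\E Y\le5v_n$ such that, on $\mathcal E$,
\begin{equation}
  \log\int e^{\gamma n\norm{f_\theta-f_0}^2}\post_{n,N}(\dd\theta\mid X)
  \le4n\delta^2+\log\frac{32}{\pi_n(\delta)}+\Gamma_n+6v_n+Y.
  \label{eq:oracle}
\end{equation}
Moreover,
\begin{equation}
  D_n(X)\ge\tfrac12\pi_n(\delta)\exp\{-4n\delta^2-6v_n-3\xi_0(X)\}.
  \label{eq:normalizer}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:meta}.
\end{proof}

\begin{corollary}[Risk, contraction and acceptance probability]
\label{cor:rates}
Let $s>0$. Suppose Condition~\ref{cond:meta} holds for all $n$, uniformly over a class of truths, with fixed $A,c_1,C_1$, with $\Gamma_n=n^{1/(2s+1)}$, and with $v_n=o(\Gamma_n)$. Suppose also that, for a fixed $C_2$,
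\begin{equation}
  \pi_n(\delta)\ge\exp(-C_2\delta^{-1/s})\quad(0<\delta\le1),
  \qquad
  \int\norm{f_\theta-f_0}^4\,\Pi(\dd\theta)\le C_2.
  \label{eq:mass-condition}
\end{equation}
Then there are $C,L_0<\infty$ such that the following hold, with suprema taken over the class.
\begin{enumerate}[label=(\roman*)]
\item For all $n$ and $N$,
\[
  \sup\E\norm{\widehat f_{n,N}-f_0}^2
  \le\sup\E\int\norm{f_\theta-f_0}^2\post_{n,N}(\dd\theta\mid X)
  \le C\epsilon_{n,N}^2(s).
\]
\item $\sup\E\,\post_{n,N}\{\norm{f_\theta-f_0}>L_0\epsilon_{n,N}(s)\mid X\}\to0$ as $\min\{n,N\}\to\infty$.
\item $\sup\Pp\{D_n(X)<\exp(-Cn^{1/(2s+1)})\}\to0$ as $n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:meta}.
\end{proof}

The next statement will show that the term $(\log N)^{-s}$ cannot be improved.

\begin{proposition}[Budget lower bound]
\label{prop:budget}
Let $e_1,\ldots,e_K$ be orthonormal in $\mathbb H$, let $f^*\in\mathbb H$ and $a>0$, and put
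\begin{equation}
  f^\omega=f^*+a\sum_{k=1}^K\omega_ke_k,\qquad\omega\in\{-1,1\}^K.
  \label{eq:cube}
\end{equation}
If $K\ge8\log(2N)$, then for any random elements $F_1,\ldots,F_N$ of $\mathbb H$ there is $\omega$ such that
\[
  \Pp\Bigl\{\min_{i\le N}\norm{F_i-f^\omega}^2\ge Ka^2/4\Bigr\}\ge\frac12.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:meta}.
\end{proof}

\section{Orthogonal-series regression with an unknown error law}
\label{sec:reg}

\subsection{Fixed-design regression model and coefficient summaries}

We observe
\begin{equation}
  X_i=\sum_{j=1}^n\theta_{0j}\phi_{j,n}(i)+\varepsilon_i,\qquad i=1,\ldots,n,
  \label{eq:reg}
\end{equation}
where $n^{-1}\sum_i\phi_{j,n}(i)\phi_{k,n}(i)=\mathbf1\{j=k\}$. The sequence $\theta_0$ lies in
\[
  \Theta_\alpha(R)=\Bigl\{\theta\in\ell^2:\sum_{j\ge1}j^{2\alpha}\theta_j^2\le R^2\Bigr\}.
\]
The errors are independent and satisfy
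\begin{equation}
  \E\varepsilon_i=0,\qquad\E\varepsilon_i^2\le\sigma^2,\qquad\E\varepsilon_i^4\le m_4.
  \label{eq:errors}
\end{equation}
Of these quantities, only the bound $\sigma$ is known.

The simulator uses \eqref{eq:reg} with $\theta$ in place of $\theta_0$. Its errors $\varepsilon_i'$ are iid from any law with $\E e^{t\varepsilon_i'}\le e^{\sigma^2t^2/2}$ for all real $t$, for example $\mathrm N(0,\sigma^2)$. The $g$-and-$k$ errors of \citet[Section~4]{Nguyen2026} are centered $7/4$-Lipschitz functions of a standard Gaussian variable. By Gaussian concentration, $\sigma=7/4$ covers all of them, as true or as simulated errors, whatever their shape parameters. Condition \eqref{eq:errors} also allows centered $g$-and-$k$ errors with $k>0$, for suitable $\sigma$ and $m_4$.

Let $\Lambda_n=\{0,\ldots,\lceil\log_2n\rceil\}$ and $K_\lambda=\min\{2^\lambda,n\}$. We use
\[
  S_\lambda(X)=\Bigl(\frac1n\sum_{i=1}^n\phi_{j,n}(i)X_i\Bigr)_{j\le K_\lambda},
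  \qquad A=12\sigma^2.
\]

\subsection{Fixed block series prior}

Take $\mathbb H=\ell^2$, and let $\mathbb V_j$ be spanned by the first $2^j$ coordinate vectors. The prior draw $f_\theta=\theta$ is the series \eqref{eq:block}, and we record its level $J$ with it. The defect is $b(\theta)=\norm{\theta_{>n}}_2$, where $\theta_{>K}=(\theta_j)_{j>K}$. Each draw has finitely many nonzero coordinates, so the empirical posterior mean is a finite computation.

\subsection{ABC posterior upper bound}

\begin{theorem}[Adaptive regression ABC]
\label{thm:reg}
For every $\alpha,R,m_4>0$, conclusions (i)--(iii) of Corollary~\ref{cor:rates} hold with $s=\alpha$, uniformly over $\theta_0\in\Theta_\alpha(R)$ and all error laws satisfying \eqref{eq:errors}. In particular, for all $n$ and $N$,
\[
  \E\int\norm{\theta-\theta_0}_2^2\,\post_{n,N}(\dd\theta\mid X)
  \le C\left\{n^{-2\alpha/(2\alpha+1)}+(\log N)^{-2\alpha}\right\}.
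\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

\subsection{Minimax lower bound}

\begin{theorem}[Regression lower bound]
\label{thm:reg-lower}
Fix the discrete-cosine design and one of the error laws of \citet[Section~4.1]{Nguyen2026}. For every $\alpha,R>0$ there is $c>0$ such that, for all sufficiently large $n$ and all finite $N$, every $N$-draw procedure satisfies
\[
  \sup_{\theta_0\in\Theta_\alpha(R)}\E\int\norm{\theta-\theta_0}_2^2\,\widehat\Pi(\dd\theta)\ge c\,\epsilon_{n,N}^2(\alpha).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

\section{Nonparametric decompounding at arbitrary intensity}
\label{sec:dec}

\subsection{Compound Poisson observations}

Let $\mathcal X=[0,1]^d$ and $\mathbb H=\mathcal L^2(\mathcal X)$. For a fixed $M>1$, let $\mathcal D_M$ be the set of probability densities on $\mathcal X$ bounded by $M$. For $\beta>0$ and $p\in\mathcal D_M$, let $\Q_{\beta,p}$ be the law of the sum of a $\operatorname{Poisson}(\beta)$ number of independent jumps with density $p$. It has an atom of mass $e^{-\beta}$ at the origin, and its remaining part has Lebesgue density
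\begin{equation}
  q_{\beta,p}=e^{-\beta}\sum_{k\ge1}\frac{\beta^k}{k!}p^{*k}.
  \label{eq:q}
\end{equation}
Every convolution power $p^{*k}$ is bounded by $M$, so $0\le q_{\beta,p}\le M$ for all $\beta$. We observe iid totals $X_1,\ldots,X_n$ from $\Q_{\beta_0,p_0}$. Both $\beta_0$ and $p_0$ are unknown, and the target is $f_0=p_0$.

\subsection{Nikolskii classes and polynomial spaces}

For $\bm\alpha\in(0,\infty)^d$, put
\begin{equation}
  s=\Bigl(\sum_{i=1}^d\alpha_i^{-1}\Bigr)^{-1},\qquad r=\bigl\lfloor\max_i\alpha_i\bigr\rfloor+1.
  \label{eq:s}
\end{equation}
Let $\nabla_{i,t}^r$ denote the forward difference of order $r$ and step $t$ in coordinate $i$. The class $\cls$ consists of all $p\in\mathcal D_M$ such that
\begin{equation}
  \int_{\{x\in\mathcal X:\,x_i\le1-rt\}}|\nabla_{i,t}^rp(x)|^2\,\dd x\le R^2t^{2\alpha_i},
  \qquad0<t<1/r,\quad1\le i\le d.
  \label{eq:class}
\end{equation}

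If every $\alpha_i$ equals $\alpha$, then $s=\alpha/d$ and $n^{-s/(2s+1)}=n^{-\alpha/(2\alpha+d)}$. In this case $\mathcal N_{\bm\alpha}(2^r\pi^\alpha R,M)$ contains the periodic Sobolev class $\mathcal P_\alpha(R,m,M)$ of \citet{Nguyen2026}. This follows from Parseval's identity, since the difference operator multiplies the modulus of a Fourier coefficient with $i$th frequency $k$ by $|2\sin(\pi kt)|^r\le2^r|\pi kt|^\alpha$.

For $\lambda\in\mathbb N_0^d$, write $|\lambda|=\sum_i\lambda_i$. For an integer $k$, let $\lambda+k$ be obtained by adding $k$ to every coordinate. Let $\mathcal V_\lambda$ be the space of algebraic polynomials on $\mathcal X$ of degree less than $2^{\lambda_i}$ in each $x_i$. It has dimension $2^{|\lambda|}$ and is spanned by products of Legendre polynomials.

\subsection{Zero-count and histogram summaries}

The Chebyshev partition of $(0,1]$ into $m$ cells consists of the intervals
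\begin{equation}
  \left(\sin^2\frac{(k-1)\pi}{2m},\ \sin^2\frac{k\pi}{2m}\right],\qquad k=1,\ldots,m.
  \label{eq:cells}
\end{equation}
Let $\mathcal C_\lambda$ be the product partition of $(0,1]^d$ with $2^{\lambda_i}$ such cells in coordinate $i$. Write $|B|$ for the volume of $B\in\mathcal C_\lambda$, and define
\begin{equation}
  \zeta_\lambda(x)=\Bigl(\mathbf1\{x=0\},\ \bigl(|B|^{-1/2}\mathbf1\{x\in B\}\bigr)_{B\in\mathcal C_\lambda}\Bigr),
  \qquad
  S_\lambda(X)=\frac1n\sum_{i=1}^n\zeta_\lambda(X_i).
  \label{eq:dec-summary}
\end{equation}
Totals outside $\mathcal X$ contribute zero. The dimension is $K_\lambda=2^{|\lambda|}+1$, and we take
\[
  \Lambda_n=\{\lambda\in\mathbb N_0^d:2^{|\lambda|}\le n\},\qquad A=12M.
\]

Let $H_\lambda$ be the orthogonal projection of $\mathbb H$ onto the functions that are constant on each cell of $\mathcal C_\lambda$. The centers $\mu_\lambda(\beta,p)=\int\zeta_\lambda\,\dd\Q_{\beta,p}$ satisfy
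\begin{equation}
  \norm{\mu_\lambda(\beta,p)-\mu_\lambda(\beta_0,p_0)}_2^2
  =(e^{-\beta}-e^{-\beta_0})^2+\norm{H_\lambda(q_{\beta,p}-q_{\beta_0,p_0})}_2^2.
  \label{eq:center}
\end{equation}
Here and below, the densities \eqref{eq:q} are restricted to $\mathcal X$.

\subsection{Projected block series prior and intensity prior}

Draw directions $i_1,i_2,\ldots$ independently and uniformly from $\{1,\ldots,d\}$. Starting from $\lambda(0)=0$, obtain $\lambda(j)$ from $\lambda(j-1)$ by increasing coordinate $i_j$ by one. Given this path, draw $g$ from \eqref{eq:block} with $\mathbb V_j=\mathcal V_{\lambda(j)}$. Independently, draw $\beta$ from the standard exponential law. The parameter is $\theta=(\beta,J,i_1,\ldots,i_J,g)$, and its law $\Pi$ depends only on $d$.

The candidate density and its defect are
\begin{equation}
  f_\theta=p_\theta=\min\{M,(g-t_g)_+\},\qquad b(\theta)=\norm{g-p_\theta}_2,
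  \label{eq:projection}
\end{equation}
where the constant $t_g$ makes $p_\theta$ integrate to one. Such a constant exists by continuity. This is a bounded version of the density correction of \citet{Glad2003}. For $p\in\mathcal D_M$ we have $(g-t_g-p_\theta)(p-p_\theta)\le0$ pointwise. Integrating gives $\langle g-p_\theta,p-p_\theta\rangle\le0$, and hence
\begin{equation}
  \norm{p_\theta-p}_2^2+b(\theta)^2\le\norm{g-p}_2^2,\qquad p\in\mathcal D_M.
  \label{eq:pythagoras}
\end{equation}

A synthetic dataset consists of $n$ independent totals, so $\Q_\theta^{(n)}=\Q_{\beta,p_\theta}^{\otimes n}$. Jumps can be generated by rejection from the uniform law with envelope $M$. Averaged over the prior, this takes $Mn$ uniform proposals per dataset. The corresponding number in \citet{Nguyen2026} has order $n^{1+2d/(2\alpha+d)}$.

\subsection{Stability of aggregate summaries}

\begin{proposition}[Stability at every intensity]
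\label{prop:stability}
Let $\mathcal I=[\underline\beta,\overline\beta]\subset(0,\infty)$. There are an integer $k_0\ge0$ and a constant $C_{\mathrm{st}}\ge1$, depending only on $d$, $M$ and $\mathcal I$, with the following properties. Let $\beta_0\in\mathcal I$, $\beta>0$ and $p,p_0\in\mathcal D_M$, and write $u_\lambda=\mu_\lambda(\beta,p)-\mu_\lambda(\beta_0,p_0)$. For all $\lambda^1,\lambda^2\in\mathbb N_0^d$,
\begin{equation}
  \norm{p-p_0}_2\le C_{\mathrm{st}}\Bigl\{\max_{j=1,2}\norm{u_{\lambda^j+k_0}}_2
  +\dist(p,\mathcal V_{\lambda^1})+\dist(p_0,\mathcal V_{\lambda^2})\Bigr\}.
  \label{eq:inverse}
\end{equation}
If $\beta\le\overline\beta+1$, then for all $\lambda\in\mathbb N_0^d$,
\begin{equation}
  \norm{u_\lambda}_2\le C_{\mathrm{st}}\left(|\beta-\beta_0|+\norm{p-p_0}_2\right).
  \label{eq:forward}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

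The restriction $\beta<\pi/2$ in \citet{Nguyen2026} arises when the law of the totals is folded onto the torus and its Fourier coefficients are inverted. We restrict the law to $\mathcal X$ instead. Since jumps are nonnegative, convolution then acts as a Volterra operator, and the relevant Neumann series converges at every intensity.

Inequality \eqref{eq:inverse} uses two separate resolutions, one for the candidate and one for the truth. This matters for anisotropic adaptation. Their common refinement can have as many as $2^{|\lambda^1|+|\lambda^2|}$ cells, which is too many for (B3).

\subsection{ABC posterior upper bound}

\begin{theorem}[Adaptive decompounding ABC]
\label{thm:dec}
Fix $d\ge1$ and $M>1$, and use the prior, simulator and summaries above. Let $\bm\alpha\in(0,\infty)^d$, $R>0$ and the compact interval $\mathcal I\subset(0,\infty)$ be arbitrary, and define $s$ by \eqref{eq:s}. There are $C,L_0<\infty$ such that the following hold, with suprema over $\beta_0\in\mathcal I$ and $p_0\in\cls$.
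\begin{enumerate}[label=(\roman*)]
\item For all $n\ge2$ and $2\le N\le\infty$,
\[
  \sup\E\int\norm{p_\theta-p_0}_2^2\,\post_{n,N}(\dd\theta\mid X)
  \le C\left\{n^{-2s/(2s+1)}+(\log N)^{-2s}\right\}.
\]
The squared $\mathcal L^2$ risk of the posterior mean density obeys the same bound.
\item As $\min\{n,N\}\to\infty$,
\[
  \sup\E\,\post_{n,N}\left\{\norm{p_\theta-p_0}_2>L_0\epsilon_{n,N}(s)\mid X\right\}\to0.
\]
\item As $n\to\infty$, $\sup\Pp\{D_n(X)<\exp(-Cn^{1/(2s+1)})\}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

The procedure does not depend on $\bm\alpha$, $R$ or $\mathcal I$. Its weights do not depend on $N$ either, so the budget need not be chosen in advance.

\subsection{Minimax lower bound}

\begin{theorem}[Decompounding lower bound]
\label{thm:dec-lower}
For every $\bm\alpha\in(0,\infty)^d$, $R>0$, $M>1$ and $\beta_0>0$, there is $c>0$ such that the following hold for all $n$ and all finite $N$, with suprema over $p_0\in\cls$. Every estimator $\widetilde p$ based on the totals satisfies
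\begin{equation}
  \sup\E\norm{\widetilde p-p_0}_2^2\ge c\,n^{-2s/(2s+1)}.
  \label{eq:lower-n}
\end{equation}
Every $N$-draw procedure satisfies
\begin{gather}
  \sup\E\,\widehat\Pi\left\{p:\norm{p-p_0}_2\ge c(\log N)^{-s}\right\}\ge\frac12,
  \label{eq:lower-N}\\
  \sup\E\int\norm{p-p_0}_2^2\,\widehat\Pi(\dd p)\ge c\,\epsilon_{n,N}^2(s).
  \label{eq:lower-joint}
\end{gather}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

These bounds allow the competing procedure to know $\bm\alpha$, $R$ and $\beta_0$, and to evaluate the likelihood. Thus neither adaptation nor the absence of a likelihood changes the optimal rate of $N$-draw procedures. Inequality \eqref{eq:lower-n} is proved by the method of \citet[Theorem~5.10]{Nguyen2026}, with localized perturbations so that all smoothness vectors are covered.

\subsection{Monte Carlo cost}

By Theorem~\ref{thm:dec}, a budget with $\log N_n\ge c\,n^{1/(2s+1)}$, for any fixed $c>0$, gives contraction at the minimax rate. Conversely, if $N_n$-draw procedures contract uniformly at a fixed multiple of that rate, then \eqref{eq:lower-N} forces $\log N_n\ge c'n^{1/(2s+1)}$ for some $c'>0$ and all large $n$.

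The rejection sampler finds this budget by itself. By part (iii), with probability tending to one its conditional expected number of proposals per acceptance is at most $\exp(Cn^{1/(2s+1)})$. Its cost therefore adapts to the unknown smoothness along with its accuracy.

\section{Discussion}
\label{sec:discussion}

In both models, a single ABC procedure attains the optimal rate as a function of the sample size and the number of prior draws. It needs one scale bound: $\sigma$ in regression and $M$ in decompounding. The tolerance constants of \citet{Nguyen2026} depend on such bounds as well. We treat the deterministic integrals in \eqref{eq:projection} as exact. Our stability constant grows rapidly with $\overline\beta M$, and we make no claim for intensities that diverge with $n$.

The budget lower bound concerns distributions supported on data-independent draws. It does not apply to posterior means, since an average may be closer to the truth than any of its terms. Nor does it apply to Markov chain or sequential samplers, whose proposals depend on the data. It does show that polynomially many data-independent draws cannot give minimax-rate contraction. Whether a data-dependent sampler can draw from $\post_{n,\infty}$ in polynomial time remains open. We also do not address root-$n$ contraction for the intensity or the coverage of credible sets.

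\appendix

\section{Auxiliary results}
\label{app:aux}

We use the inequalities of Chernoff, Hoeffding, Bernstein and Pinsker in their standard forms; see \citet{Boucheron2013}.

\begin{lemma}[Excess noise from two moments]
\label{lem:noise}
Suppose $\E T_\lambda\le AK_\lambda/12$ and $\Var T_\lambda\le VK_\lambda$ for every $\lambda\in\Lambda_n$. Then
\[
  \E\max_{\lambda\in\Lambda_n}(T_\lambda-AK_\lambda/6)_+\le3V|\Lambda_n|/A.
\]
\end{lemma}

\begin{proof}
For $y>0$ we have $(x-y)_+\le x^2/(4y)$. With $x=T_\lambda-\E T_\lambda$ and $y=AK_\lambda/12$, this gives $\E(T_\lambda-AK_\lambda/6)_+\le3V/A$. Sum over $\lambda$.
\end{proof}

\begin{theorem}[Jackson inequality with an averaged modulus]
\label{thm:jackson}
For every integer $r\ge1$ there are $C_r$ and $m_r>r$ such that, for all integers $m\ge m_r$ and all $f\in\mathcal L^2[0,1]$,
\[
  \inf_{\deg P<m}\norm{f-P}_2^2\le C_r\,m\int_0^{1/m}\int_0^{1-rt}|\nabla_t^rf(x)|^2\,\dd x\,\dd t.
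\]
\end{theorem}

\begin{proof}
This combines Jackson's theorem for algebraic polynomials with the equivalence of the ordinary and averaged moduli of smoothness. See \citet{DeVoreLorentz1993}, Chapter~7, Section~6, and Chapter~6, Section~5.
\end{proof}

\begin{theorem}[Assouad bound]
\label{thm:assouad}
Let the data have law $\Pp_\omega$ when the target is the vertex $f^\omega$ in \eqref{eq:cube}. Suppose $\mathrm{KL}(\Pp_\omega,\Pp_{\omega'})\le1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator $\widetilde f$, possibly randomized, satisfies $\max_\omega\E_\omega\norm{\widetilde f-f^\omega}^2\ge Ka^2/4$.
\end{theorem}

\begin{proof}
By Pinsker's inequality, neighboring laws are within total variation distance $1/2$. For uniform $\omega$, the sign of $\langle\widetilde f-f^*,e_k\rangle$ therefore differs from $\omega_k$ with probability at least $1/4$. Each such error contributes at least $a^2$ to the loss. Compare \citet[Theorem~2.12]{Tsybakov2009}.
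\end{proof}

\section{Proofs for the abstract results}
\label{app:meta}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Fix $j$. For $0\le k\le j$, let $f_k$ be the projection of $f$ onto $\mathbb W_k$, and put
\[
  a_k=B_02^{-(k-1)s},\qquad\eta_k=2^{-js-(j-k)}.
\]
Then $\norm{f_k}\le a_k$ and $\eta_k\le a_k$. The event $\varrho_k\in[2a_k,3a_k]$ has probability at least $a_ke^{-3a_k}$. On this event, the ball in $\mathbb W_k$ with center $f_k$ and radius $\eta_k$ lies inside the centered ball of radius $\varrho_k$. Comparing volumes and using $\dim\mathbb W_k\le2^k$ gives
\[
  \Pp\{\norm{\varrho_kU_k-f_k}\le\eta_k\}\ge a_ke^{-3a_k}\Bigl(\frac{\eta_k}{3a_k}\Bigr)^{2^k}.
\]
These events are independent. Minus the logarithm of the probability that all of them occur is at most
\[
  \sum_{k=0}^j\Bigl[3B_02^s+ks\log2+2^k\bigl\{\log(3B_02^s)+(j-k)(s+1)\log2\bigr\}\Bigr]\le C2^j.
\]
If they all occur and $J=j$, then $\norm{g-f}\le\sum_k\eta_k+B_02^{-js}\le3B_02^{-js}$. Independence of $J$ and \eqref{eq:block-moments} complete the proof.
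\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Write $\ell(\theta)=\norm{f_\theta-f_0}^2$ and $\xi_0=\xi_0(X)$.

\emph{Numerator.} Fix $X$ and $\theta$. Take $\lambda$ from (B3) and put $u=u_\lambda(\theta)$. Outside the event in (B2), we have $u^\top\{S_\lambda(Z)-\mu_\lambda^0\}\ge\norm u_2^2/2$, so $\norm{S_\lambda(Z)-\mu_\lambda^0}_2\ge\norm u_2/2$. It follows that
\[
  \tfrac18n\norm u_2^2
  \le n\norm{S_\lambda(Z)-S_\lambda(X)}_2^2+n\norm{S_\lambda(X)-\mu_\lambda^0}_2^2
  \le\Delta_n(X,Z)+2AK_\lambda+\xi_0.
\]
On the event in (B2), use $e^{-\Delta_n}\le1$. Since $c_1\le1/8$, the two cases and then (B3) give
\begin{align*}
  L_n(\theta;X)
  &\le2\exp\left\{-c_1n\norm u_2^2-c_1nb(\theta)^2+2AK_\lambda+\xi_0\right\}\\
  &\le2\exp\left\{-\frac{c_1}{C_1}n\ell(\theta)+(1+2AC_1)\{\kappa(\theta)+\Gamma_n\}+\xi_0\right\}.
\end{align*}
Because $L_n\le1$, we have $L_n\le L_n^{1/(1+2AC_1)}$. Therefore
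\[
  L_n(\theta;X)\le2\exp\{-\gamma n\ell(\theta)+\kappa(\theta)+\Gamma_n+\xi_0\},
\]
and (B4) yields
\begin{equation}
  \int e^{\gamma n\ell(\theta)}L_n(\theta;X)\,\Pi(\dd\theta)\le8e^{\Gamma_n+\xi_0}.
  \label{eq:numerator}
\end{equation}

\emph{Denominator.} Call $(\theta,Z)$ good if $\theta$ lies in the set defining $\pi_n(\delta)$ and $\xi_\theta(Z)\le2v_n$. This property does not involve $X$. By (B1) and Markov's inequality, a draw is good with probability at least $\pi_n(\delta)/2$. For a good draw and every $\lambda$,
\[
  n\norm{S_\lambda(X)-S_\lambda(Z)}_2^2
  \le3(\xi_0+AK_\lambda/6)+3n\delta^2+3(2v_n+AK_\lambda/6).
\]
Its weight is thus at least $w_*=\exp\{-4n\delta^2-6v_n-3\xi_0\}$. This proves \eqref{eq:normalizer}. Dividing \eqref{eq:numerator} by \eqref{eq:normalizer} proves \eqref{eq:oracle} for $N=\infty$, with $Y=4\xi_0$ and $\mathcal E$ the whole space.

\emph{Finite budget.} Let $\mathcal E$ be the event that at least $N\pi_n(\delta)/4$ of the $N$ draws are good. The binomial Chernoff bound gives $\Pp(\mathcal E^c)\le e^{-N\pi_n(\delta)/16}$. Put
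\[
  Y'=\frac{e^{-\Gamma_n-\xi_0}}{8N}\sum_{i=1}^NW_ie^{\gamma n\ell(\theta_i)}.
\]
By \eqref{eq:numerator}, $\E(Y'\mid X)\le1$. On $\mathcal E$ we have $\sum_iW_i\ge N\pi_n(\delta)w_*/4$, so
\[
  \int e^{\gamma n\ell(\theta)}\post_{n,N}(\dd\theta\mid X)\le\frac{32\,e^{\Gamma_n+\xi_0}Y'}{\pi_n(\delta)\,w_*}.
\]
Take logarithms, use $\log Y'\le Y'$, and set $Y=4\xi_0+Y'$. Then $\E Y\le4v_n+1\le5v_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Keep the notation $\ell$ and write $\epsilon=\epsilon_{n,N}(s)$, so that $\Gamma_n\le n\epsilon^2$. If $\log N<2C_2$, then $\epsilon$ is bounded below. The expected posterior second moment is at most $\sum_i\E\ell(\theta_i)\le e^{2C_2}C_2^{1/2}$, which is then at most $C\epsilon^2$.

Now suppose $\log N\ge2C_2$, and take
\[
  \delta=\max\left\{n^{-s/(2s+1)},\ (2C_2/\log N)^s\right\}\le1.
\]
By \eqref{eq:mass-condition}, $\log\{1/\pi_n(\delta)\}\le\min\{C_2\Gamma_n,\frac12\log N\}$. Theorem~\ref{thm:oracle} gives $\Pp(\mathcal E^c)\le e^{-\sqrt N/16}$ and, for a constant $C_3$,
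\begin{equation}
  \log\int e^{\gamma n\ell(\theta)}\post_{n,N}(\dd\theta\mid X)\le C_3n\epsilon^2+Y\quad\text{on }\mathcal E.
  \label{eq:mgf}
\end{equation}

By Jensen's inequality, $\mathcal E$ contributes at most $(C_3\epsilon^2+5v_n/n)/\gamma\le C\epsilon^2$ to the expected posterior second moment. For finite $N$, the Cauchy--Schwarz inequality bounds the contribution of $\mathcal E^c$ by
\[
  \E\Bigl\{\mathbf1_{\mathcal E^c}\max_{i\le N}\ell(\theta_i)\Bigr\}
  \le(NC_2)^{1/2}e^{-\sqrt N/32}\le C(\log N)^{-2s}.
\]
The posterior mean therefore exists almost surely, and another application of Jensen's inequality completes (i).

For (ii), choose $L_0$ with $\gamma L_0^2=C_3+2$. On $\mathcal E\cap\{Y\le n\epsilon^2\}$, Markov's inequality and \eqref{eq:mgf} bound the posterior mass of $\{\ell>L_0^2\epsilon^2\}$ by $e^{-n\epsilon^2}$. The expected mass is thus at most
\[
  e^{-\Gamma_n}+e^{-\sqrt N/16}+5v_n/\Gamma_n,
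\]
which tends to zero.

For (iii), apply \eqref{eq:normalizer} with $\delta=n^{-s/(2s+1)}$. This gives $-\log D_n(X)\le C\Gamma_n+3\xi_0(X)$, and $\Pp\{\xi_0(X)>\Gamma_n\}\le v_n/\Gamma_n\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Let $\omega$ be uniform and independent of the $F_i$. Fix $f\in\mathbb H$, and count the indices $k$ for which $\omega_k$ differs from the sign of $\langle f-f^*,e_k\rangle$, giving zero a positive sign. The count is $\operatorname{Binomial}(K,1/2)$, and each counted index contributes at least $a^2$ to $\norm{f-f^\omega}^2$. By Hoeffding's inequality,
\[
  \Pp\{\norm{f-f^\omega}^2<Ka^2/4\}\le e^{-K/8}\le\frac1{2N}.
\]
Condition on the $F_i$ and take a union bound. The claim then holds on average over $\omega$, and hence for some $\omega$.
\end{proof}

\section{Proofs for orthogonal-series regression}
\label{app:reg}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
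We check the assumptions of Corollary~\ref{cor:rates} with $s=\alpha$ and $\kappa=2^J$. Condition (B4) and the fourth-moment bound follow from \eqref{eq:block-moments}. By orthogonality, $\mu_\lambda(\theta)$ and $\mu_\lambda^0$ consist of the first $K_\lambda$ coordinates of $\theta$ and $\theta_0$.

\emph{(B1).} We have $T_\lambda:=n\norm{S_\lambda(X)-\mu_\lambda^0}_2^2=\varepsilon^\top G\varepsilon$, where $G$ is an orthogonal projection matrix of rank $K_\lambda$. Hence $\E T_\lambda\le\sigma^2K_\lambda=AK_\lambda/12$ and
\[
  \Var T_\lambda\le m_4\sum_iG_{ii}^2+2\sigma^4\sum_{i\ne j}G_{ij}^2\le(m_4+2\sigma^4)K_\lambda.
\]
The simulated errors satisfy \eqref{eq:errors} with $16\sigma^4$ in place of $m_4$, so the same calculation applies to them. Lemma~\ref{lem:noise} gives (B1) with $v_n=C\log n$.

\emph{(B2).} The variable $u^\top\{S_\lambda(Z)-\mu_\lambda(\theta)\}$ is a linear combination of the $\varepsilon_i'$ whose squared coefficients sum to $\norm u_2^2/n$. Chernoff's bound shows that the probability in (B2) is at most $\exp\{-n\norm u_2^2/(8\sigma^2)\}$.

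\emph{(B3).} Take the smallest $\lambda$ with $K_\lambda\ge\min\{n,\max(2^J,\Gamma_n)\}$. Then $\Gamma_n\le K_\lambda\le2(\kappa+\Gamma_n)$. Either $K_\lambda=n$ or $K_\lambda\ge2^J$, and in both cases $\norm{\theta_{>K_\lambda}}_2=b(\theta)$. Consequently,
\[
  n\norm{\theta-\theta_0}_2^2\le n\norm{u_\lambda(\theta)}_2^2+2nb(\theta)^2+2R^2n\Gamma_n^{-2\alpha},
\]
and $n\Gamma_n^{-2\alpha}=\Gamma_n$.

\emph{Local mass.} Let $\theta_0'$ agree with $\theta_0$ in the first $n$ coordinates and vanish afterwards. Then $\pi_n(\delta)\ge\Pi\{\norm{\theta-\theta_0'}_2\le\delta\}$. Since $\theta_0'\in\Theta_\alpha(R)$, Proposition~\ref{prop:mass} applies to it with $B_0=\max\{1,R\}$. For $\delta\le1$, the smallest $j$ with $3B_02^{-j\alpha}\le\delta$ satisfies $2^j\le C\delta^{-1/\alpha}$. This proves \eqref{eq:mass-condition}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg-lower}]
Theorem~4.4 of \citet{Nguyen2026} states that, in this model and for large $n$, every estimator has maximal squared $\ell^2$ risk at least $cn^{-2\alpha/(2\alpha+1)}$ over $\Theta_\alpha(R)$. Apply it to the mean of $\widehat\Pi$, averaged over the simulations given $X$. By Jensen's inequality, the same lower bound holds for the expected second moment of $\widehat\Pi$ about $\theta_0$.

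Next let $K=\lceil8\log(2N)\rceil$ and $a=RK^{-\alpha-1/2}$. The cube \eqref{eq:cube} with $f^*=0$ and the first $K$ coordinate vectors lies in $\Theta_\alpha(R)$. Proposition~\ref{prop:budget} gives the lower bound $Ka^2/8\ge c(\log N)^{-2\alpha}$. The larger of the two bounds is at least $c\,\epsilon_{n,N}^2(\alpha)$.
\end{proof}

\section{Proofs for nonparametric decompounding}
\label{app:dec}

For functions on $\mathcal X$, define
\[
  (f\star h)(x)=\int_{[0,x_1]\times\cdots\times[0,x_d]}f(y)h(x-y)\,\dd y,\qquad x\in\mathcal X.
\]
This is the restriction to $\mathcal X$ of the convolution of the extensions by zero. It is commutative and associative, it satisfies Young's inequalities, and $\norm{f\star h}_\infty\le\norm f_\infty\norm h_\infty$. Because jumps are nonnegative, \eqref{eq:q} becomes
\begin{equation}
  q_{\beta,p}=e^{-\beta}\Phi(\beta p)\quad\text{on }\mathcal X,
  \qquad
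  \Phi(\nu)=\sum_{k\ge1}\frac{\nu^{\star k}}{k!}.
  \label{eq:Phi}
\end{equation}
For bounded $h$, let $\mathcal T_h$ be the operator $w\mapsto w+h\star w$ on $\mathcal L^2(\mathcal X)$.

\begin{lemma}[Volterra inversion]
\label{lem:volterra}
Suppose $\norm\nu_\infty,\norm{\nu_0}_\infty\le a$. There is $h$ with $\norm h_\infty\le e^a$ such that
\[
  \Phi(\nu)-\Phi(\nu_0)=\mathcal T_h(\nu-\nu_0).
\]
The operator $\mathcal T_h$ is invertible, and both $\mathcal T_h$ and $\mathcal T_h^{-1}$ have norm at most $C_a=1+\exp(a+e^a)$.
\end{lemma}

\begin{proof}
Telescoping each difference $\nu^{\star k}-\nu_0^{\star k}$ gives the identity with
\[
  h=\sum_{k\ge2}\frac1{k!}\sum_{j=0}^{k-1}\nu^{\star j}\star\nu_0^{\star(k-1-j)},
\]
where zeroth powers are omitted. Thus $\norm h_\infty\le\sum_{k\ge2}a^{k-1}/(k-1)!\le e^a$. By induction on $k\ge1$,
\[
  |h^{\star k}(x)|\le\norm h_\infty^k\prod_{i=1}^d\frac{x_i^{k-1}}{(k-1)!}.
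\]
The $k$th power of $w\mapsto h\star w$ therefore has norm at most $\norm{h^{\star k}}_1\le e^{ak}/(k-1)!$. These bounds sum to $C_a-1$. Hence the Neumann series for $\mathcal T_h^{-1}$ converges, and both norm bounds follow.
\end{proof}

\begin{lemma}[Cell averages on the Chebyshev partition]
\label{lem:poincare}
Let $H^{[m]}$ replace a function on $[0,1]$ by its averages over the cells \eqref{eq:cells}. For Lipschitz $f$,
\begin{equation}
  \norm{f-H^{[m]}f}_2^2\le\frac4{m^2}\int_0^1x(1-x)f'(x)^2\,\dd x\le\frac{\norm{f'}_2^2}{m^2}.
  \label{eq:poincare}
\end{equation}
For a polynomial $f$ of degree less than $D$,
\begin{equation}
  \int_0^1x(1-x)f'(x)^2\,\dd x\le D^2\norm f_2^2.
  \label{eq:bernstein}
\end{equation}
\end{lemma}

\begin{proof}
The orthonormal Legendre polynomials on $[0,1]$ satisfy $-\{x(1-x)P_k'\}'=k(k+1)P_k$. A polynomial $f=\sum_kc_kP_k$ therefore has
\[
  \int_0^1x(1-x)f'(x)^2\,\dd x=\sum_kk(k+1)c_k^2.
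\]
This proves \eqref{eq:bernstein}. It also shows that the integral is at least $2\sum_{k\ge1}c_k^2$. Rescaling, and approximating $f'$ by polynomials in $\mathcal L^2$, we obtain for Lipschitz $f$ with mean $\bar f$ on $[a,b]$
\begin{equation}
  \int_a^b(f-\bar f)^2\le\frac12\int_a^b(x-a)(b-x)f'(x)^2\,\dd x.
  \label{eq:cell}
\end{equation}
For $0\le a<x<b\le1$, expansion and the Cauchy--Schwarz inequality give
\[
  1-\frac{(x-a)(b-x)}{x(1-x)}=\frac{(1-a)(1-b)}{1-x}+\frac{ab}x
  \ge\left\{\sqrt{(1-a)(1-b)}+\sqrt{ab}\right\}^2.
\]
When $(a,b]$ is one of the cells \eqref{eq:cells}, the right-hand side equals $\cos^2(\pi/2m)$. Hence $(x-a)(b-x)\le(\pi/2m)^2x(1-x)$ on each cell. Summing \eqref{eq:cell} over the cells proves the first inequality in \eqref{eq:poincare}. The second follows from $x(1-x)\le1/4$.
\end{proof}

The next lemma requires no smoothness of $h$. This is what allows rough and vanishing jump densities.

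\begin{lemma}[Histogram approximation of convolved polynomials]
\label{lem:oversampling}
For bounded $h$, $\lambda\in\mathbb N_0^d$, $y\in\mathcal V_\lambda$ and every integer $k\ge0$,
\[
  \norm{(I-H_{\lambda+k})\mathcal T_hy}_2\le d\,(2+4\norm h_\infty)\,2^{-k/3}\norm y_2.
\]
\end{lemma}

\begin{proof}
The projection $H_{\lambda+k}$ is the product of the commuting projections $H^{(i)}$ that average over cells in coordinate $i$. Thus $\norm{(I-H_{\lambda+k})f}_2\le\sum_i\norm{(I-H^{(i)})f}_2$ for every $f$.

Fix $i$, and put $D=2^{\lambda_i}$ and $m=2^kD$. Apply Lemma~\ref{lem:poincare} in coordinate $i$ and integrate over the other coordinates. This gives
\begin{equation}
  \norm{(I-H^{(i)})y}_2\le2\cdot2^{-k}\norm y_2.
  \label{eq:y-part}
\end{equation}

For the convolution term, put $\tau=2^{-2k/3}$ and $\chi(x)=\min\{1,x_i(1-x_i)/\tau\}$ on $\mathcal X$. The set $\{\chi<1\}$ has volume at most $4\tau$. By the Young and Cauchy--Schwarz inequalities,
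\begin{equation}
  \norm{h\star\{(1-\chi)y\}}_2\le\norm h_2\norm{(1-\chi)y}_1\le2\sqrt\tau\,\norm h_\infty\norm y_2.
  \label{eq:boundary}
\end{equation}
We have $|\partial_i\chi|\le1/\tau$ and $\chi^2\le x_i(1-x_i)/\tau$. Hence \eqref{eq:bernstein} gives
\[
  \norm{\partial_i(\chi y)}_2\le(\tau^{-1}+\tau^{-1/2}D)\norm y_2\le2D\tau^{-1}\norm y_2.
\]
The function $\chi y$ vanishes at $x_i\in\{0,1\}$, so its extension by zero is Lipschitz in $x_i$. Therefore $h\star(\chi y)$ is Lipschitz in $x_i$, with derivative $h\star\partial_i(\chi y)$. By \eqref{eq:poincare} and Young's inequality,
\begin{equation}
  \norm{(I-H^{(i)})\{h\star(\chi y)\}}_2
  \le m^{-1}\norm h_1\norm{\partial_i(\chi y)}_2
  \le2\cdot2^{-k}\tau^{-1}\norm h_\infty\norm y_2.
  \label{eq:interior}
\end{equation}
Finally, $\sqrt\tau=2^{-k}\tau^{-1}=2^{-k/3}$. Add \eqref{eq:y-part}--\eqref{eq:interior} and sum over $i$.
\end{proof}

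\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Write $q=q_{\beta,p}$, $q_0=q_{\beta_0,p_0}$ and $a=(\overline\beta+1)M$. Choose $k_0$ so that
\[
  d(2+4e^a)2^{-k_0/3}\le\frac1{4C_a}.
\]
Let $t=\max_{j=1,2}\norm{u_{\lambda^j+k_0}}_2$. By \eqref{eq:center}, $|e^{-\beta}-e^{-\beta_0}|\le t$. If $\beta>\overline\beta+1$, then $t\ge e^{-\overline\beta}(1-e^{-1})$, and \eqref{eq:inverse} follows from $\norm{p-p_0}_2^2\le2M$.

Assume from now on that $\beta\le\overline\beta+1$. Then $|\beta-\beta_0|\le e^{\overline\beta+1}t$. Put
\[
  w=\beta p-\beta_0p_0,\qquad F=e^\beta q-e^{\beta_0}q_0.
\]
By \eqref{eq:Phi} and Lemma~\ref{lem:volterra}, $F=\mathcal T_hw$ with $\norm h_\infty\le e^a$, and
\begin{equation}
  C_a^{-1}\norm w_2\le\norm F_2\le C_a\norm w_2.
  \label{eq:equivalence}
\end{equation}
Also,
\begin{equation}
  F=e^\beta(q-q_0)+(e^\beta-e^{\beta_0})q_0,\qquad\norm{q_0}_2\le\sqrt M.
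  \label{eq:F}
\end{equation}
These two displays give $\norm{q-q_0}_2\le C(|\beta-\beta_0|+\norm{p-p_0}_2)$. With \eqref{eq:center}, this proves \eqref{eq:forward}.

For \eqref{eq:inverse}, write $H_j=H_{\lambda^j+k_0}$. Equations \eqref{eq:center} and \eqref{eq:F} show that $\norm{H_jF}_2\le Ct$ for $j=1,2$. Let $P_j$ be the orthogonal projection onto $\mathcal V_{\lambda^j}$. The two projections commute, since both are diagonal in the product Legendre basis. Decompose $w=y_1+y_2+z$, where
\[
  y_1=P_1w,\qquad y_2=P_2(I-P_1)w,\qquad z=(I-P_2)(I-P_1)w.
\]
Then $y_j\in\mathcal V_{\lambda^j}$ and $\norm{y_j}_2\le\norm w_2\le C_a\norm F_2$. By commutativity,
\begin{equation}
  \norm z_2\le\beta\dist(p,\mathcal V_{\lambda^1})+\beta_0\dist(p_0,\mathcal V_{\lambda^2}).
  \label{eq:z}
\end{equation}
Lemma~\ref{lem:oversampling} and the choice of $k_0$ give $\norm{(I-H_j)\mathcal T_hy_j}_2\le\norm F_2/4$. Therefore
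\begin{align*}
  \norm F_2^2
  &=\sum_{j=1}^2\bigl\{\langle H_jF,\mathcal T_hy_j\rangle+\langle F,(I-H_j)\mathcal T_hy_j\rangle\bigr\}+\langle F,\mathcal T_hz\rangle\\
  &\le2CC_a^2\,t\norm F_2+\tfrac12\norm F_2^2+C_a\norm z_2\norm F_2.
\end{align*}
Rearranging and using \eqref{eq:equivalence} yields $\norm w_2\le C(t+\norm z_2)$. Since $\beta_0(p-p_0)=w-(\beta-\beta_0)p$ and $\beta_0\ge\underline\beta$, the same bound holds for $\norm{p-p_0}_2$ with a larger constant. Now apply \eqref{eq:z}.
\end{proof}

\begin{lemma}[Approximation along a refinement path]
\label{lem:path}
For each $\bm\alpha$ there is a path $0=\lambda^*(0),\lambda^*(1),\ldots$, in which each step increases one coordinate by one, with the following property. For some $B_0=B_0(\bm\alpha,R,M)\ge\sqrt M$,
\[
  \dist(p_0,\mathcal V_{\lambda^*(j)})\le B_02^{-js},\qquad j\ge0,\quad p_0\in\cls.
\]
\end{lemma}

\begin{proof}
The projection onto $\mathcal V_\lambda$ is a product of $d$ commuting projections, one for each coordinate. Its error is at most the sum of their errors. If $2^{\lambda_i}\ge m_r$, apply Theorem~\ref{thm:jackson} in coordinate $i$, integrate over the other coordinates, and use \eqref{eq:class}. The $i$th error is then at most $C2^{-\alpha_i\lambda_i}$. For the finitely many smaller values of $\lambda_i$, this bound follows from $\norm{p_0}_2\le\sqrt M$. Thus
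\begin{equation}
  \dist(p_0,\mathcal V_\lambda)\le C\sum_{i=1}^d2^{-\alpha_i\lambda_i}.
  \label{eq:approx}
\end{equation}

At each step, increase a coordinate for which $\alpha_i\lambda_i$ is smallest. The quantity $\tau_j=\min_i\alpha_i\lambda_i^*(j)$ is nondecreasing in $j$. A coordinate attained this minimum just before it was last increased, so $\alpha_i\{\lambda_i^*(j)-1\}\le\tau_j$. The same inequality is trivial for a coordinate that has never been increased. Dividing by $\alpha_i$ and summing gives $j-d\le\tau_j/s$. The right-hand side of \eqref{eq:approx} at $\lambda^*(j)$ is therefore at most $Cd\,2^{-s(j-d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
We check the assumptions of Corollary~\ref{cor:rates} with $\kappa=2^J$ and $\Gamma_n=n^{1/(2s+1)}$. Condition (B4) follows from \eqref{eq:block-moments}. The fourth-moment bound holds because $\norm{p_\theta-p_0}_2^2\le2M$.

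\emph{(B1).} Let $Z_1,\ldots,Z_n$ be iid from $\Q_{\beta,p}$, for arbitrary $\beta>0$ and $p\in\mathcal D_M$. This covers both the observed and the synthetic data. Fix $\lambda\in\Lambda_n$, put $\bar\zeta_i=\zeta_\lambda(Z_i)-\mu_\lambda(\beta,p)$, and let $\Sigma$ be the covariance matrix of $\bar\zeta_1$. The matrix $\E\zeta_\lambda(Z_1)\zeta_\lambda(Z_1)^\top$ is diagonal, with entries $e^{-\beta}$ and $\Q_{\beta,p}(B)/|B|$. All of them are at most $M$, so $\Sigma\preceq MI$. The statistic
\[
  T_\lambda=n\norm{S_\lambda(Z)-\mu_\lambda(\beta,p)}_2^2
  =\frac1n\sum_i\norm{\bar\zeta_i}_2^2+\frac2n\sum_{i<j}\bar\zeta_i^\top\bar\zeta_j
\]
has mean $\tr\Sigma\le MK_\lambda=AK_\lambda/12$. All of its summands are uncorrelated. Hence
\[
  \Var T_\lambda\le\frac1n\E\norm{\bar\zeta_1}_2^4+2\tr(\Sigma^2)
  \le\frac{16}n\Bigl(1+M\sum_{B\in\mathcal C_\lambda}|B|^{-1}\Bigr)+2M^2K_\lambda.
\]
The $k$th cell in \eqref{eq:cells} has length
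\[
  \sin\frac\pi{2m}\,\sin\frac{(2k-1)\pi}{2m}\ge\frac{\min\{k,m+1-k\}}{m^2}.
\]
The reciprocal lengths therefore sum to at most $2m^2(1+\log m)$. Since $2^{|\lambda|}\le n$, it follows that $\sum_B|B|^{-1}\le2^dnK_\lambda(1+\log n)^d$, and so $\Var T_\lambda\le C(1+\log n)^dK_\lambda$. Also $|\Lambda_n|\le(1+\log_2n)^d$. Lemma~\ref{lem:noise} gives (B1) with $v_n=C(1+\log n)^{2d}=o(\Gamma_n)$.

\emph{(B2).} Let $u=u_\lambda(\theta)$, which we may assume is nonzero. The function $u^\top\zeta_\lambda$ equals $e^{-\beta}-e^{-\beta_0}$ at the origin. It equals $H_\lambda(q_{\beta,p_\theta}-q_{\beta_0,p_0})$ on $(0,1]^d$ and is zero elsewhere. Its absolute value is thus at most $M$, and its variance under the simulator is at most $M\norm u_2^2$. Bernstein's inequality bounds the probability in (B2) by
\[
  \exp\left\{-\frac{n\norm u_2^4/4}{2(M\norm u_2^2+M\norm u_2^2/3)}\right\}
  =\exp\left(-\frac{3n\norm u_2^2}{32M}\right).
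\]

\emph{(B3).} Let $j_*=\lfloor\log_2\Gamma_n\rfloor$, $\lambda^1=\lambda(J)$ and $\lambda^2=\lambda^*(j_*)$. Since $g\in\mathcal V_{\lambda^1}$, we have $\dist(p_\theta,\mathcal V_{\lambda^1})\le b(\theta)$. Lemma~\ref{lem:path} gives
\[
  n\dist^2(p_0,\mathcal V_{\lambda^2})\le Cn\Gamma_n^{-2s}=C\Gamma_n.
\]
Suppose first that $2^{dk_0}(\kappa+\Gamma_n)\le n$. Then $\lambda^1+k_0$ and $\lambda^2+k_0$ both belong to $\Lambda_n$, and their summary dimensions are at most $2^{dk_0+1}(\kappa+\Gamma_n)$. Take for $\lambda$ the one that attains the maximum in \eqref{eq:inverse}. Squaring that inequality gives (B3). In the remaining case,
\[
  n\norm{p_\theta-p_0}_2^2\le2Mn\le2^{dk_0+1}M(\kappa+\Gamma_n),
\]
and (B3) holds with $\lambda=0$.

\emph{Local mass.} Let $0<\delta\le1$ and $\delta'=\delta/(2C_{\mathrm{st}})$. With $B_0$ from Lemma~\ref{lem:path}, take the smallest $j$ such that $3B_02^{-js}\le\delta'$. Then $2^j\le C\delta^{-1/s}$. Consider the event that the first $j$ steps of the random path agree with $\lambda^*$ and that
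\[
  J=j,\qquad\norm{g-p_0}_2\le\delta',\qquad\beta_0\le\beta\le\beta_0+\delta'.
\]
By Proposition~\ref{prop:mass} and independence, its prior probability is at least
\[
  d^{-j}\exp(-C2^j)\,\delta'e^{-\overline\beta-1}\ge\exp(-C'\delta^{-1/s}).
\]
On this event, \eqref{eq:pythagoras} gives $b(\theta)\le\delta'$ and $\norm{p_\theta-p_0}_2\le\delta'$. By \eqref{eq:forward}, $\norm{u_\lambda(\theta)}_2\le\delta$ for every $\lambda$. This proves \eqref{eq:mass-condition}.

All constants depend only on $d$, $M$, $\bm\alpha$, $R$ and $\mathcal I$. Corollary~\ref{cor:rates} now gives the three assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec-lower}]
Fix a smooth function $\psi$ with compact support in $(0,1)^d$, with $\int\psi=0$ and $\norm\psi_2=1$. For real $k\ge1$, put $m_i=\lceil k^{s/\alpha_i}\rceil$ and $K=\prod_im_i$, so that $K\ge k$. For $z\in\prod_i\{0,\ldots,m_i-1\}$, let $\psi_z(x)=\psi(m_1x_1-z_1,\ldots,m_dx_d-z_d)$. These functions have disjoint supports, and the $\sqrt K\psi_z$ are orthonormal. Define
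\[
  p^\omega=1+c_0k^{-s}\sum_z\omega_z\psi_z,\qquad\omega\in\{-1,1\}^K.
\]
This is a cube of the form \eqref{eq:cube} with $Ka^2=c_0^2k^{-2s}$.

Each $p^\omega$ integrates to one, and $\norm{p^\omega-1}_\infty\le c_0\norm\psi_\infty$. Since $\alpha_i<r$ and $m_i\le2k^{s/\alpha_i}$,
\[
  |\nabla_{i,t}^rp^\omega|\le Cc_0k^{-s}\min\{1,(m_it)^r\}\le Cc_0k^{-s}(m_it)^{\alpha_i}\le C'c_0t^{\alpha_i}.
\]
We can therefore fix $c_0>0$, independently of $k$, so that $8\beta_0c_0^2\le1/2$ and every vertex satisfies $p^\omega\ge1/2$ and $p^\omega\in\cls$.

Take first $k=n^{1/(2s+1)}$. A total is a function of the count and the jumps, so data processing gives $\mathrm{KL}(\Q_{\beta_0,p},\Q_{\beta_0,p'})\le\beta_0\mathrm{KL}(p,p')$; see \citet[Lemma~1]{Gugushvili2015}. For neighboring vertices,
\[
  \mathrm{KL}\bigl(\Q_{\beta_0,p^\omega}^{\otimes n},\Q_{\beta_0,p^{\omega'}}^{\otimes n}\bigr)
  \le n\beta_0\int\frac{(p^\omega-p^{\omega'})^2}{p^{\omega'}}
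  \le8n\beta_0a^2\le8\beta_0c_0^2\le\frac12.
\]
Theorem~\ref{thm:assouad} proves \eqref{eq:lower-n}.

Take next $k=8\log(2N)$. The law of the candidates of an $N$-draw procedure does not depend on the truth. By Proposition~\ref{prop:budget}, there is a vertex from which, with probability at least $1/2$, every candidate is at distance at least $c_0k^{-s}/2$. This proves \eqref{eq:lower-N}.

Finally, apply \eqref{eq:lower-n} to the mean of $\widehat\Pi$ and use Jensen's inequality. The left-hand side of \eqref{eq:lower-joint} is then at least $cn^{-2s/(2s+1)}$. By \eqref{eq:lower-N}, it is also at least $c^2(\log N)^{-2s}/2$. Decreasing $c$ proves \eqref{eq:lower-joint}.
\end{proof}

\end{document}
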